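\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{On optimal estimation of the Hurst index of the fractional Gompertz diffusion process observed at arbitrary times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the Hurst index $H\in(0,1)$ of the fractional Gompertz diffusion process from its values on an arbitrary partition of $[0,T]$. For every sequence of partitions, a likelihood-based estimator is strongly consistent and converges at the optimal rate, which is an explicit function of the gaps. It is asymptotically normal and efficient under a Lindeberg-type condition on the gaps, and this condition is necessary. We also obtain an asymptotically normal estimator of the diffusion coefficient.
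\end{abstract}

\section{Introduction}

The Hurst index governs the roughness of the solution of a stochastic differential equation driven by a fractional Brownian motion (fBm), and in practice it has to be estimated from finitely many values of one path. Most of the theory assumes that these values are equally spaced in time. We determine how well the index can be estimated when nothing is assumed about the spacing.

Our model is the fractional Gompertz diffusion process (fGd)
\begin{equation}\label{e:gomp}
X_t=x_0+\int_0^t(\alpha X_s-\beta X_s\ln X_s)\,ds+\sigma\int_0^tX_s\,dB^H_s,\qquad 0\le t\le T,
\end{equation}
with unknown parameter $\theta=(H,\sigma,\alpha,\beta,x_0)\in\Theta=(0,1)\times(0,\infty)\times\R^2\times(0,\infty)$. For $H>1/2$ the pathwise solution is $X=e^Z$, where
\begin{equation}\label{e:Z}
Z_t=\ln x_0+\int_0^t(\alpha-\beta Z_s)\,ds+\sigma B^H_t
\end{equation}
(see \cite[Appendix]{KM}). For $H\le1/2$ we take this as the definition of $X$, in agreement with the ordinary chain rule.

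The main theorem of Kubilius and Melichov \cite[Theorem 1]{KM} concerns $1/2<H<1$ and uniform partitions. It states that four estimators of $H$ are strongly consistent and that three of them are asymptotically normal. These estimators are built from quadratic variations \cite{IL,BLL} and increment ratios \cite{BS}; see also \cite{KMR}. Using a different estimator, we extend both conclusions to all $H\in(0,1)$ and to irregular partitions, and we reach the best possible accuracy. If the partition has gaps $\Delta_1,\dots,\Delta_n$, the optimal rate is $N_n^{-1/2}$, where
\begin{equation}\label{e:N}
N_n=n+\sum_{k=1}^n\gamma_k^2,\qquad \gamma_k=\ln\Delta_k-\frac1n\sum_{i=1}^n\ln\Delta_i .
\end{equation}
This holds for every sequence of partitions; even the mesh need not tend to zero. The efficient normal limit is attained, locally uniformly in the parameter, if and only if
\begin{equation}\label{e:L}
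\max_{1\le k\le n}\gamma_k^2=o(N_n).\tag{L}
\end{equation}

For equidistant observations, efficient estimation of $H$ is well understood. It goes back to Dahlhaus \cite{Da}. Local asymptotic normality for the fBm was proved by Cohen, Gamboa, Lacaux and Loubes \cite{CGLL}, and at high frequency by Brouste and Fukasawa \cite{BF}. Extensions to Whittle estimators, to a constant drift and to mixed Ornstein--Uhlenbeck processes are given in \cite{FT,Ta,CSZ}. This theory rests on Toeplitz covariance matrices, which an irregular partition does not provide.

For irregular observations, Begyn \cite{Be} studied quadratic variations under conditions on the ratios of the gaps, and Bardet and Bertrand \cite{BB} considered random sampling times. For the related smoothness parameter of Mat\'ern fields, Loh \cite{Loh} and Loh, Sun and Wen \cite{LSW} constructed consistent estimators for several classes of designs, and Korte-Stapff, Karvonen and Moulines \cite{KKM} proved consistency of maximum likelihood for quasi-uniform designs. Stein \cite[Chapter 6]{St} observed numerically that closely spaced observations help to estimate smoothness. We know of no earlier result, even for the fBm itself, that gives the optimal rate for all partitions or characterizes the partitions for which the efficient normal limit holds.

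The main tool is a system of second order increments obtained by ordering the observation times from coarse to fine. We show that the covariance matrix of the normalized increments, its inverse and its derivatives in $H$ are bounded uniformly over all partitions. The ordering is the maximin ordering used in computations with Gaussian processes \cite{Gu,SSO}. On dyadic partitions the increments are the Faber--Schauder coefficients, studied for the fBm in \cite{CKR}, and the underlying norm equivalence is akin to trace theorems for Besov spaces \cite{Jo}. The passage from Hellinger bounds to tail bounds follows Ibragimov and Has'minskii \cite[Section I.5]{IH}.

Section 2 defines the estimators and states the results. Section 3 compares estimators and partitions. Section 4 collects known facts, Section 5 studies the increments, and Section 6 proves the theorems. A lemma on the geometry of partitions is proved in the Appendix.

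\section{Estimators}

For each $n\ge4$ let $\pi_n=\{0=t_0<t_1<\dots<t_n=T\}$ be a deterministic partition, and put $\Delta_k=t_k-t_{k-1}$. The partitions need not be nested, and we often suppress the dependence on $n$. We observe $X$, and hence $Z=\ln X$, on $\pi_n$. A limit is called \emph{locally uniform} if it holds along every sequence of parameters that stays in a compact subset of the parameter set.

\subsection{Hurst index estimators}

Enumerate $\pi_n$ as follows. Put $s_0=0$. For $j\ge1$ let $s_j$ be the point of $\pi_n$ farthest from $\{s_0,\dots,s_{j-1}\}$, the leftmost one in case of a tie, and let $\ell_j$ be its distance from this set. Thus $s_1=\ell_1=T$. For $j\ge2$ let $a_j<s_j<b_j$ be the two neighbours of $s_j$ among $s_0,\dots,s_{j-1}$. For a function $f$ put
\[
d_1(f)=f(T)-f(0),\qquad d_j(f)=f(s_j)-\frac{(b_j-s_j)f(a_j)+(s_j-a_j)f(b_j)}{b_j-a_j},\quad 2\le j\le n .
\]
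With $p=\lfloor\sqrt n\rfloor$, define the preliminary estimator
\[
\widetilde H_n=\frac1{W_n}\sum_{j=1}^{p}\ln\left|\frac{d_j(Z)}{d_{n+1-j}(Z)}\right|,\qquad
W_n=\sum_{j=1}^{p}\ln\frac{\ell_j}{\ell_{n+1-j}} .
\]
Next, let $z=(Z_{t_k}-Z_0)_{k=1}^n$ and $\Sigma_h=\frac12\big(t_i^{2h}+t_k^{2h}-|t_i-t_k|^{2h}\big)_{i,k=1}^n$. With a prime denoting the derivative in $h$, put
\[
M_n(h)=-\frac12\ln\det\Sigma_h-\frac n2\ln\big(z^\top\Sigma_h^{-1}z\big),\qquad
J_n(h)=\frac12\tr\big[(\Sigma_h^{-1}\Sigma_h')^2\big]-\frac1{2n}\big[\tr(\Sigma_h^{-1}\Sigma_h')\big]^2 .
\]
These are the profile log-likelihood and the efficient information of the model without drift. If $\widetilde H_n\in(0,1)$, let $\widehat H_n$ be the smallest maximizer of $M_n$ on $[\widetilde H_n/2,(1+\widetilde H_n)/2]$. Otherwise put $\widehat H_n=1/2$. No knowledge of $\theta$ is used.

\begin{thm}\label{t:main}
Let $X$ be the fGd with $0<H<1$, and let $(\pi_n)$ be any sequence of partitions.
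\begin{enumerate}
\item[(i)] For each compact $\Theta_0\subset\Theta$ there are positive constants $c,C,n_0$, depending only on $\Theta_0$ and $T$, such that for $\theta\in\Theta_0$, $n\ge n_0$ and $x\ge0$,
\begin{equation}\label{e:tail}
cN_n\le J_n(H)\le CN_n,\qquad \pr_\theta\big(\sqrt{N_n}\,|\widehat H_n-H|>x\big)\le Ce^{-cx}.
\end{equation}
Both $\widetilde H_n$ and $\widehat H_n$ are strongly consistent, and $\widehat H_n-H=O(N_n^{-1/2}\ln n)$ a.s.
\item[(ii)] If \eqref{e:L} holds, then, locally uniformly in $\theta$,
\[
\sqrt{J_n(H)}\,(\widehat H_n-H)\tendsd\cN(0,1),\qquad J_n(H)\,\E_\theta(\widehat H_n-H)^2\to1 .
\]
In the first limit $J_n(H)$ may be replaced by $J_n(\widehat H_n)$.
\end{enumerate}
\end{thm}

The rate, the variance and the condition \eqref{e:L} cannot be improved, even if the drift is known.

\begin{thm}\label{t:opt}
Let $\alpha,\beta,x_0$ be fixed and known. Let $(\pi_n)$ be any sequence of partitions, and let $H_n^*$ be any estimators based on $(X_t)_{t\in\pi_n}$.
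\begin{enumerate}
\item[(i)] For every $(H,\sigma)$ and every neighbourhood $\mathcal U$ of this point,
\[
\liminf_{n\to\infty}\,J_n(H)\sup_{(h,s)\in\mathcal U}\E_{h,s}(H_n^*-h)^2>0 .
\]
Under \eqref{e:L} this lower limit is at least $1$.
\item[(ii)] If $\sqrt{J_n(H)}\,(H_n^*-H)\tendsd\cN(0,1)$ locally uniformly in $(H,\sigma)$, then \eqref{e:L} holds.
\end{enumerate}
\end{thm}

\subsection{Diffusion coefficient estimator}

Put
\[
\widehat\sigma_n^2=\frac1n\,z^\top\Sigma_{\widehat H_n}^{-1}z,\qquad
\tau_n(h)=\frac1{2n}\tr(\Sigma_h^{-1}\Sigma_h'),\qquad
w_n^2(h)=\frac1{2n}+\frac{\tau_n^2(h)}{J_n(h)} .
\]

\begin{thm}\label{t:sigma}
Let $X$ be the fGd with $0<H<1$, and assume \eqref{e:L}. Then, locally uniformly in $\theta$, we have $w_n(H)\to0$, $w_n(\widehat H_n)/w_n(H)\to1$ in probability, and
\[
\frac{\ln\widehat\sigma_n-\ln\sigma}{w_n(\widehat H_n)}\tendsd\cN(0,1).
\]
\end{thm}

The linear form of the drift in \eqref{e:Z} is not needed for the pointwise limits.

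\begin{cor}\label{c:drift}
Let $Z$ be any continuous process such that the law of $Z-Z_0$ on $C[0,T]$ is absolutely continuous with respect to that of $\sigma B^H$. Then $\widehat H_n-H=O(N_n^{-1/2}\ln n)$ a.s., and $\sqrt{N_n}(\widehat H_n-H)$ is tight. Under \eqref{e:L}, the convergences in distribution in Theorems \ref{t:main} and \ref{t:sigma} hold.
\end{cor}

\begin{rem}
By Girsanov's theorem, the corollary covers $dZ_t=b(t,Z_t)\,dt+\sigma\,dB_t^H$ with an unknown nonlinear drift $b$ satisfying the conditions of \cite{NO}. It therefore covers every equation that a known change of variable reduces to this form.
\end{rem}

\section{Comparison of the estimators}

The comparisons below are analytic; we report no simulations.

\subsection{Uniform partitions}

Here $N_n=n$ and \eqref{e:L} holds. Let $f_H$ be the spectral density of the fractional Gaussian noise. By \cite[Theorem 2.3]{CGLL},
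\[
\frac{J_n(H)}n\to I(H)=\frac1{4\pi}\int_{-\pi}^\pi(\partial_H\ln f_H)^2-\frac12\Big(\frac1{2\pi}\int_{-\pi}^\pi\partial_H\ln f_H\Big)^2 .
\]
Thus $\sqrt n(\widehat H_n-H)$ has limit variance $1/I(H)$, which is the bound found for the fBm in \cite{BF}. For instance,
\[
I(1/2)=\sum_{k\ge1}\big[(k+1)\ln(k+1)-2k\ln k+(k-1)\ln(k-1)\big]^2\approx2.60,
\]
so the variance is about $0.385$. For the first estimator of \cite{KM}, computed from the same number of observations, the limit variance tends to $3/(2\ln^22)\approx3.12$ as $H\downarrow1/2$. That estimator is cheaper to compute, since evaluating $M_n$ requires factorizing an $n\times n$ matrix.

\subsection{Irregular partitions}

Since $N_n\ge n$, no partition gives a slower rate than the uniform one. For the same reason \eqref{e:L} holds whenever
\begin{equation}\label{e:ratio}
\ln\big(\max_k\Delta_k/\min_k\Delta_k\big)=o(\sqrt n).
\end{equation}
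\begin{itemize}
\item Suppose the interior points are i.i.d.\ with a bounded density and independent of $B^H$. Then a.s.\ $\min_k\Delta_k\ge n^{-4}$ for large $n$, so Theorem \ref{t:main}(ii) applies conditionally on these points.
\item If half of the gaps have order $n^{-1}$ and half have order $n^{-3}$, then $N_n\sim n\ln^2n$. This gives the rate $(\sqrt n\ln n)^{-1}$ of the second estimator of \cite{KM}, from $n$ observations instead of $n^3$.
\item If $t_k=2^{k-n}T$ for $k\ge1$, then $N_n\sim n^3(\ln 2)^2/12$ and \eqref{e:L} holds. The rate is $n^{-3/2}$, although the mesh equals $T/2$.
\item Add the point $e^{-r_n}T/(n-1)$, $r_n\ge1$, to the uniform partition with $n-1$ intervals. Then $N_n$ has order $n+r_n^2$, and \eqref{e:L} holds exactly when $r_n=o(\sqrt n)$. So the order in \eqref{e:ratio} is sharp.
\end{itemize}

\section{Preliminaries}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert--Schmidt norms, and $\|\cdot\|_2$ for the norm of $L^2(\R)$.

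\subsection{Variation}

Let $\osc(f;S)=\sup_{s,t\in S}|f(s)-f(t)|$. If $f:\R\to\mathbb C$ is smooth, $S_j$ are non-overlapping intervals and $\Omega>0$, then
\begin{equation}\label{e:var}
\sum_j\osc(f;S_j)^2\le8\big(\Omega\|f\|_2^2+\Omega^{-1}\|f'\|_2^2\big).
\end{equation}
Indeed, if $|S_j|\le1/\Omega$, then $\osc(f;S_j)^2\le\Omega^{-1}\int_{S_j}|f'|^2$. Otherwise each $t\in S_j$ lies in a subinterval $S$ of length $1/\Omega$, and $|f(t)|\le\Omega\int_S|f|+\int_S|f'|$. The Cauchy--Schwarz inequality gives \eqref{e:var}.

\subsection{Several results on fBm}

For a finite signed measure $\nu$ on $[0,T]$ put $\nu(f)=\int f\,d\nu$ and $\check\nu(\omega)=\int(e^{i\omega t}-1)\,\nu(dt)$. The spectral representation of the fBm gives
\begin{equation}\label{e:spec}
\E\,\nu_1(B^h)\nu_2(B^h)=c_h\int_\R\overline{\check\nu_1(\omega)}\,\check\nu_2(\omega)\,|\omega|^{-1-2h}d\omega,\qquad c_h=\frac{\Gamma(2h+1)\sin\pi h}{2\pi}.
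\end{equation}
For $f(t)=\int e^{i\omega t}F(\omega)\,d\omega$ with $F\in L^1\cap L^2$, put $[f]_h^2=\int|F(\omega)|^2|\omega|^{1+2h}d\omega$. Since $\nu(f-f(0))=\int\check\nu F$,
\begin{equation}\label{e:dual}
\Var\nu(B^h)=c_h\sup_{0<[f]_h<\infty}\frac{|\nu(f-f(0))|^2}{[f]_h^2}.
\end{equation}
The supremum does not change if $F$ is required to have compact support in $\R\setminus\{0\}$.

\subsection{Gaussian families}\label{s:gauss}

Let $P_1,P_2$ be positive definite $n\times n$ matrices, and let $e^{\kappa_1},\dots,e^{\kappa_n}$ be the eigenvalues of $P_1^{-1}P_2$. We use the following facts.
\begin{itemize}
\item $\varrho(P_1,P_2)=(\sum_i\kappa_i^2)^{1/2}$ is a metric, invariant under congruences and under inversion. If $P_h$ is a smooth curve, the family $\cN(0,P_h)$ has Fisher information $\mathcal I(h)=\frac12\tr[(P_h^{-1}P_h')^2]$, and $\varrho(P_a,P_b)\le\int_a^b\sqrt{2\mathcal I(h)}\,dh$ for $a<b$ \cite[Chapter 6]{Bh}.
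\item The Hellinger affinity $\int\sqrt{p_1p_2}$ of $\cN(0,P_1)$ and $\cN(0,P_2)$ equals $\prod_i\cosh(\kappa_i/2)^{-1/2}$.
\item If $z\sim\cN(0,P)$, then $z/|z|$ has density $u\mapsto(\det P)^{-1/2}(u^\top P^{-1}u)^{-n/2}$ with respect to the uniform law on the sphere.
\item If $\mathcal I(h)\le\mathcal I_0$ on an interval of length $2r$, then every estimator of $h$ has maximal quadratic risk at least $(\mathcal I_0+\pi^2/r^2)^{-1}$ on that interval. This is the van Trees inequality with a squared cosine prior \cite{GL}.
\end{itemize}

\section{Properties of the increments on an arbitrary partition}

From now on the Hurst index ranges over $K=[\eta,1-\eta]$, with $\eta>0$, and the other parameters range over a compact set. The positive constants $c,C$ depend on these sets and on $T$, but never on $n$ or on the partition. Write $N=N_n$ and
\[
\bar l=\frac1n\sum_{j=1}^n\ln\ell_j,\qquad\lambda_j=\ln\ell_j-\bar l,\qquad\mu=1+\max_j|\lambda_j|,\qquad
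I_k=\{j\ge2:\ 2^{-k-1}<\ell_j\le2^{-k}\},\quad k\in\mathbb Z .
\]
The following lemma is proved in the Appendix.

\begin{lem}\label{l:geom}
\begin{enumerate}
\item[(a)] $\ell_1\ge\dots\ge\ell_n$, $\ \ell_j\le T/j$, and $i\ell_i\le3j\ell_j$ for $j\le i$.
\item[(b)] For $j\ge2$ we have $b_j-a_j\ge2\ell_j$, and every point of $\pi_n\cap[a_j,b_j]$ is within distance $\ell_j$ of $\{a_j,b_j\}$. For each $k$, the intervals $[a_j,b_j]$, $j\in I_k$, split into two families of non-overlapping intervals.
\item[(c)] $N/5\le n+\sum_j\lambda_j^2\le5N$. In particular $\mu\le C\sqrt N$. Condition \eqref{e:L} is equivalent to $\mu=o(\sqrt N)$.
\item[(d)] For each $r>0$ there are $c(r),n(r)>0$ such that $\sum_j(|\lambda_j|-r)_+^2\ge c(r)N$ whenever $n\ge n(r)$.
\end{enumerate}
\end{lem}

For absolutely continuous $f$ and $j\ge2$,
\begin{equation}\label{e:slope}
d_j(f)=\frac{(s_j-a_j)(b_j-s_j)}{b_j-a_j}\left(\frac1{s_j-a_j}\int_{a_j}^{s_j}f'-\frac1{b_j-s_j}\int_{s_j}^{b_j}f'\right),
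\end{equation}
and the factor in front is at most $\ell_j$.

\begin{lem}\label{l:trace}
Let $h\in K$.
\begin{enumerate}
\item[(a)] If $f\in L^2$ has a Fourier transform with compact support in $\R\setminus\{0\}$, then $\sum_j\ell_j^{-2h}|d_j(f)|^2\le C[f]_h^2$.
\item[(b)] For every $v\in\R^n$ there is a continuous piecewise linear function $g$ on $\R$, vanishing outside $(0,2T)$, such that $d_j(g)=\ell_j^hv_j$ for all $j$ and $[g]_h\le C|v|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi_m$, $m\in\mathbb Z$, be the projection onto the frequencies $2^m\le|\omega|<2^{m+1}$. Then $[f]_h^2=\sum_m[\Pi_mf]_h^2$, and $[\Pi_mf]_h$ is comparable to $2^{m(h+1/2)}\|\Pi_mf\|_2$.

(a) Put $f_m=\Pi_mf$. For $j\ge2$, the definition of $d_j$ and \eqref{e:slope} give
\[
|d_j(f_m)|\le\min\big\{\osc(f_m;[a_j,b_j]),\ \ell_j\osc(f_m';[a_j,b_j])\big\}.
\]
Apply \eqref{e:var} with $\Omega=2^m$ to $f_m$ and to $f_m'$, using Lemma \ref{l:geom}(b). We obtain
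\[
\sum_{j\in I_k}\ell_j^{-2h}|d_j(f_m)|^2\le C2^{2kh}\min\{2^m,2^{3m-2k}\}\|f_m\|_2^2
\le C\min\{2^{-2h(m-k)},2^{-(2-2h)(k-m)}\}[f_m]_h^2 .
\]
By the triangle inequality,
\[
\Big(\sum_{j\in I_k}\ell_j^{-2h}|d_j(f)|^2\Big)^{1/2}\le C\sum_m2^{-\eta|m-k|}[f_m]_h .
\]
Square, sum over $k$ and use Young's inequality for convolutions on $\mathbb Z$. The remaining term $j=1$ is at most $[f]_h^2/c_h$ by \eqref{e:dual}.

(b) For $j\ge2$ let $\phi_j$ be the tent function with support $[a_j,b_j]$ and peak $\phi_j(s_j)=1$. Let $\phi_1$ be the tent with support $[0,2T]$ and peak $\phi_1(T)=1$. The function $\phi_j$ vanishes at $s_0,\dots,s_{j-1}$ and is affine on $[a_i,b_i]$ for $i>j$. Hence $d_i(\phi_j)=\mathbf 1_{\{i=j\}}$.

The support of $\phi_j$ may be much longer than $\ell_j$, so we cut it down. Put $\psi_1=\phi_1$ and
\[
\psi_j(t)=\min\Big\{\phi_j(t),\ \big(2-\ell_j^{-1}\dist(t,\{a_j,b_j\})\big)_+\Big\},\qquad j\ge2 .
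\]
By Lemma \ref{l:geom}(b), $\psi_j=\phi_j$ on $\pi_n$. So $g=\sum_jv_j\ell_j^h\psi_j$ has the required increments. Its first term has norm at most $C|v_1|$.

Put $g_k=\sum_{j\in I_k}v_j\ell_j^h\psi_j$ and $V_k^2=\sum_{j\in I_k}v_j^2$. For $j\ge2$ we have $0\le\psi_j\le1$, and the support of $\psi_j$ is a subset of $[a_j,b_j]$ of measure at most $4\ell_j$. Lemma \ref{l:geom}(b) gives $\|g_k\|_2^2\le C2^{-k(2h+1)}V_k^2$, whence
\[
[\Pi_mg_k]_h^2\le C2^{-(2h+1)(k-m)}V_k^2 .
\]
Further, $\psi_j'$ is a step function with a bounded number of jumps, and $|\psi_j'|\le1/\ell_j$. Therefore
$\|\psi_j'(\cdot+2^{-m})-\psi_j'\|_2^2\le C2^{-m}\ell_j^{-2}$. At almost every point, at most four of these differences with $j\in I_k$ are nonzero. Since $|e^{i\omega2^{-m}}-1|\ge c$ for $2^m\le|\omega|<2^{m+1}$, Plancherel's identity yields
\[
[\Pi_mg_k]_h^2\le C2^{m(2h-1)}\|g_k'(\cdot+2^{-m})-g_k'\|_2^2\le C2^{-(2-2h)(m-k)}V_k^2 .
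\]
The two bounds give $[\Pi_mg_k]_h\le C2^{-\eta|m-k|}V_k$. Young's inequality now shows that $[\sum_kg_k]_h\le C|v|$.
\end{proof}

Define the normalized increments
\[
y_j=\sigma^{-1}\ell_j^{-H}d_j(Z),\qquad y_j^0=\ell_j^{-H}d_j(B^H),\qquad e_j=y_j-y_j^0 .
\]
Let $R_H$ and $\widetilde R_H$ be the covariance matrices of $y^0$ and $y$. By \eqref{e:Z}, $\E Z_t$ does not depend on $(H,\sigma)$, and $Z-\E Z=\sigma\mathcal KB^H$, where
\[
(\mathcal Kf)(t)=f(t)-\beta\int_0^te^{-\beta(t-s)}f(s)\,ds
\]
is the solution $g$ of $g(t)+\beta\int_0^tg=f(t)$. So $\widetilde R_H$ depends only on $H$, $\beta$ and the partition.

\begin{prop}\label{p:cov}
For $H\in K$ and every partition the following hold.
\begin{enumerate}
\item[(a)] $\sum_{j\ge i}\E e_j^2\le Ci^{-\eta}$ for all $i\ge1$.
\item[(b)] All eigenvalues of $R_H$ and $\widetilde R_H$ lie in $[c,C]$.
\item[(c)] $\|\partial_H^rR_H\|\le C$ and $\|\partial_H^r(\widetilde R_H-R_H)\|_F\le C$ for $0\le r\le3$.
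\item[(d)] $\varrho(R_H,\widetilde R_H)\le C$, and $\pr(y\in E)\le C\,\pr(y^0\in E)^c$ for every Borel set $E\subset\R^n$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $e_j=\sigma^{-1}\ell_j^{-H}d_j\big(\int_0^\cdot(\alpha-\beta Z_s)ds\big)$ and $\E(Z_t-Z_s)^2\le C|t-s|^{2H}$. Hence $\E e_1^2\le C$, and \eqref{e:slope} gives $\E e_j^2\le C\ell_j^{2-2H}(b_j-a_j)^{2H}$ for $j\ge2$. For $j\in I_k$ the lengths $b_j-a_j$ lie in $(2^{-k},T]$ and add up to at most $2T$. So $\sum_{j\in I_k}(b_j-a_j)^{2H}$ is at most $C$ if $H\ge1/2$, and at most $C2^{k(1-2H)}$ if $H<1/2$. Thus
\[
\sum_{j\in I_k}\E e_j^2\le C2^{-k\min\{1,2-2H\}}.
\]
If $I_k$ contains an index $j\ge i$, then $2^{-k}<2T/i$. Summing over these $k$ proves (a).

(b) Formula \eqref{e:dual} and Lemma \ref{l:trace}(a) give $\Var(v^\top y^0)\le C|v|^2$. By (a), the same bound holds for $v^\top y$.

For the lower bound, write $v^\top(y-\E y)=\nu(B^H)$, where $\nu(f)=\sum_jv_j\ell_j^{-H}d_j(\mathcal Kf)$. Take $g$ from Lemma \ref{l:trace}(b) and put $f=g+\beta\,g*\mathbf 1_{[0,T]}$. On $[0,T]$ we have $f(t)=g(t)+\beta\int_0^tg$. Hence $f(0)=0$, $\mathcal Kf=g$ on $[0,T]$, and $\nu(f)=|v|^2$. Also $[f]_H\le(1+|\beta|T)[g]_H\le C|v|$. Now \eqref{e:dual} gives $\Var(v^\top y)\ge c|v|^2$. The case $\beta=0$ is the bound for $R_H$.

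(c) Write $y_j^0=\ell_j^{-H}\nu_j(B^H)$ and $e_j-\E e_j=\ell_j^{-H}\rho_j(B^H)$, where the measures $\nu_j,\rho_j$ do not depend on $H$. By \eqref{e:spec}, $R_H$ and $\widetilde R_H$ extend holomorphically to the strip $0<\operatorname{Re}w<1$.

Let $w=H+i\chi$. Let $\mathcal A,\mathcal B:\mathbb C^n\to L^2(c_H|\omega|^{-1-2H}d\omega)$ send the $j$th basis vector to $\ell_j^{-H}\check\nu_j$ and $\ell_j^{-H}\check\rho_j$, respectively. Then $\|\mathcal A\|^2=\|R_H\|\le C$ and $\|\mathcal B\|_F^2\le\E|e|^2\le C$. Moreover,
\[
R_w=\frac{c_w}{c_H}\,\mathcal V\mathcal A^*\mathcal W\mathcal A\mathcal V,\qquad
\widetilde R_w=\frac{c_w}{c_H}\,\mathcal V(\mathcal A+\mathcal B)^*\mathcal W(\mathcal A+\mathcal B)\mathcal V,
\]
where $\mathcal V=\diag(\ell_j^{-i\chi})$ and $\mathcal W$ is multiplication by $|\omega|^{-2i\chi}$. Both operators are unitary. Using (a) and (b) with $\eta/2$ in place of $\eta$, we get $\|R_w\|+\|\widetilde R_w-R_w\|_F\le C$ for $\eta/2\le H\le1-\eta/2$ and $|\chi|\le1$. Cauchy's estimates on discs of radius $\eta/2$ prove (c).

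(d) By (a)--(c), in suitable linear coordinates $y^0$ is standard normal, while $y$ has independent components $\cN(m_i,\varsigma_i)$ with
\[
c\le\varsigma_i\le C,\qquad\sum_i(\varsigma_i-1)^2+\sum_im_i^2\le C .
\]
This bounds $\varrho(R_H,\widetilde R_H)$. Choose $r>1$, depending only on $C$, such that $r-(r-1)\varsigma_i\ge1/2$ for all $i$. Under the law of $y^0$, the $r$th moment of the likelihood ratio is
\[
\prod_i\varsigma_i^{(1-r)/2}\big(r-(r-1)\varsigma_i\big)^{-1/2}\exp\Big\{\frac{r(r-1)m_i^2}{2(r-(r-1)\varsigma_i)}\Big\}.
\]
The logarithm of the $i$th factor is $O((\varsigma_i-1)^2+m_i^2)$, because the terms linear in $\varsigma_i-1$ cancel. So the product is at most $C$, and H\"older's inequality completes the proof.
\end{proof}

\section{Proofs of the main Theorems}

\subsection{The information}

The map $z\mapsto(d_j(Z))_{j=1}^n$ is linear, does not depend on $h$, and is unit triangular in the order $s_1,\dots,s_n$. Put $D=\diag(\ell_j)$ and $\Lambda=\diag(\lambda_j)$. In the definitions of $M_n$, $J_n$, $\tau_n$ and $\widehat\sigma_n$ we may therefore replace $z$ by $\sigma D^Hy$ and $\Sigma_h$ by $D^hR_hD^h$.

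Let $q(h)=n^{-1}\ln\det R_h$. By Proposition \ref{p:cov}, $q$ and $R_h^{-1}$ are bounded on $K$ together with their first three derivatives. We have $\tau_n=\bar l+q'/2$ and $\lambda_1=\ln T-\bar l$, so
\begin{equation}\label{e:tau}
|\tau_n(h)|\le C\mu,\qquad|\tau_n'(h)|\le C,\qquad h\in K.
\end{equation}
For $H,h\in K$ and $\delta=h-H$ define
\[
\Gamma_h=e^{q(H)-q(h)}\,e^{\delta\Lambda}R_he^{\delta\Lambda},\qquad Q(h)=y^\top\Gamma_h^{-1}y .
\]
The matrix $\Gamma_h$ is the multiple of $D^\delta R_hD^\delta$ whose determinant equals $\det R_H$. Consequently
\begin{equation}\label{e:MQ}
z^\top\Sigma_h^{-1}z=\sigma^2\Big(\frac{\det\Sigma_H}{\det\Sigma_h}\Big)^{1/n}Q(h),\qquad
M_n(h)-M_n(H)=-\frac n2\ln\frac{Q(h)}{Q(H)} .
\end{equation}
Also, $\Gamma_h^{-1}\Gamma_h'$ is similar to the traceless part of $\Sigma_h^{-1}\Sigma_h'$. So $J_n(h)$ is the Fisher information of $\cN(0,\Gamma_h)$, and
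\begin{equation}\label{e:J}
J_n(h)=\tfrac12\tr A_h^2,\qquad A_h=R_h^{-1}\Lambda R_h+\Lambda+R_h^{-1}R_h'-q'(h)\,\mathrm{Id}.
\end{equation}

\begin{lem}\label{l:info}
There is $n_0$, independent of the partition, such that for $n\ge n_0$ and $H,h\in K$,
\[
\varrho(\Gamma_H,\Gamma_h)\ge c\sqrt N\,|h-H|,\qquad cN\le J_n(h)\le CN,\qquad|J_n'(h)|\le CN .
\]
\end{lem}

\begin{proof}
Proposition \ref{p:cov} and Lemma \ref{l:geom}(c) give $\|A_h\|_F+\|A_h'\|_F\le C\sqrt N$. This proves the two upper bounds.

Note that $\Gamma_H=R_H$. Put $U=R_H^{-1/2}\Gamma_hR_H^{-1/2}$, so that $\varrho:=\varrho(\Gamma_H,\Gamma_h)=\|\ln U\|_F$. Let $u_j$ be the $j$th column of $R_H^{1/2}$, normalized to length one. By Proposition \ref{p:cov} and Jensen's inequality,
\[
2\delta\lambda_j+C|\delta|\ge\ln\frac{(\Gamma_h)_{jj}}{(R_H)_{jj}}=\ln(u_j^\top Uu_j)\ge u_j^\top(\ln U)u_j\ge-|(\ln U)u_j| .
\]
Moreover, $\sum_j|(\ln U)u_j|^2\le C\|(\ln U)R_H^{1/2}\|_F^2\le C\varrho^2$. Hence $\sum_j(-2\delta\lambda_j-C|\delta|)_+^2\le C\varrho^2$. The same argument for the pair $\Gamma_H^{-1},\Gamma_h^{-1}$ gives $\sum_j(2\delta\lambda_j-C|\delta|)_+^2\le C\varrho^2$. Adding the two bounds, we get
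\[
\delta^2\sum_j(2|\lambda_j|-C)_+^2\le C\varrho^2 .
\]
Lemma \ref{l:geom}(d) now gives the first assertion. Finally, $\varrho\le|\int_H^h\sqrt{2J_n}\,|$, and letting $h\to H$ yields $J_n(H)\ge cN$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Choose $\eta$ so that $4\eta\le H\le1-4\eta$ on $\Theta_0$. The bounds on $J_n$ are contained in Lemma \ref{l:info}. The events in steps 1 and 2 are determined by $y$. By Proposition \ref{p:cov}(d), it suffices to bound their probabilities when $\alpha=\beta=0$, that is, when $y=y^0$.

\medskip\noindent\emph{1. The preliminary estimator.} We have
\[
W_n(\widetilde H_n-H)=\sum_{j\le p}\big(\ln|y_j|-\ln|y_{n+1-j}|\big).
\]
By Proposition \ref{p:cov}(b), the joint density of these $2p$ coordinates is at most $C^p$ times the density of independent $\cN(0,C)$ variables. Normal variables have finite absolute moments of orders $\pm1/2$, so Markov's inequality gives
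\[
\pr(|\widetilde H_n-H|>\eps)\le2C^pe^{-\eps W_n/2}.
\]
By Lemma \ref{l:geom}(a), $W_n\ge p\ln(\sqrt n/6)$. Further, the numbers $|\lambda_j-\lambda_p|$ with $j\le p$ or $j>n-p$ add up to $W_n$, and each of the others is at most $W_n/p$. Therefore
\[
\sum_j\lambda_j^2\le\sum_j(\lambda_j-\lambda_p)^2\le(1+n/p^2)W_n^2\le5W_n^2 ,
\]
and $W_n\ge c\sqrt N$ for large $n$. It follows that for every $\eps>0$ and $n\ge n_0(\eps)$,
\begin{equation}\label{e:pilot}
\pr(|\widetilde H_n-H|>\eps)\le Ce^{-c\eps\sqrt N}.
\end{equation}

\noindent\emph{2. The likelihood away from $H$.} We show that
\begin{equation}\label{e:sup}
\pr\big(M_n(h)\ge M_n(H)\text{ for some }h\in K\text{ with }\sqrt N|h-H|\ge x\big)\le Ce^{-cx}.
\end{equation}
By subsection \ref{s:gauss}, $L(h)=\exp\{M_n(h)-M_n(H)\}$ is the likelihood ratio of the direction $y/|y|$ in the family $\cN(0,\Gamma_h)$. Passing to a statistic does not increase the Fisher information, so
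\begin{equation}\label{e:der}
\E\big(\partial_h\sqrt{L(h)}\big)^2\le J_n(h)/4\le CN .
\end{equation}
Fix $h\ne H$. Choose linear coordinates $\zeta_i$ that are independent $\cN(0,1)$ under $\Gamma_H$ and independent $\cN(0,e^{\kappa_i})$ under $\Gamma_h$. Then $\sum_i\kappa_i=0$ and $\sum_i\kappa_i^2=\varrho^2$, where $\varrho=\varrho(\Gamma_H,\Gamma_h)$. So $Y=\varrho^{-1}\sum_i\kappa_i\ln|\zeta_i|$ depends only on the direction of $y$.

For standard normal $\zeta$ and $|s|\le1/2$ we have $\ln\E|\zeta|^s=s\,\E\ln|\zeta|+O(s^2)$. Hence $\E e^{\pm Y/2}\le C$ under $\Gamma_H$. Under $\Gamma_h$ the law of $Y$ is shifted by $\varrho/2$. The Cauchy--Schwarz inequality and Lemma \ref{l:info} give
\begin{equation}\label{e:aff}
\E\sqrt{L(h)}\le\pr_{\Gamma_H}(Y>\varrho/4)^{1/2}+\pr_{\Gamma_h}(Y\le\varrho/4)^{1/2}\le Ce^{-\varrho/16}\le Ce^{-c\sqrt N|h-H|}.
\end{equation}
Let $S\subset K$ be an interval of length at most $N^{-1/2}$, at distance at least $xN^{-1/2}$ from $H$. Divide it into $m$ equal cells. If $L\ge1$ somewhere on $S$, then either $\sqrt L\ge1/2$ at the left end of some cell, or the integral of $|\partial_h\sqrt L|$ over some cell is at least $1/2$. By \eqref{e:aff} and \eqref{e:der}, the probability of this is at most $Cme^{-cx}+C/m$. Take $m=\lceil e^{cx/2}\rceil$ and sum over the intervals corresponding to $x,x+1,\dots$ on both sides of $H$. This proves \eqref{e:sup}.

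We now return to general $\theta\in\Theta_0$. If $|\widetilde H_n-H|\le\eta$, then
\begin{equation}\label{e:int}
[H-\eta,H+\eta]\subset[\widetilde H_n/2,(1+\widetilde H_n)/2]\subset K ,
\end{equation}
so $\widehat H_n\in K$ and $M_n(\widehat H_n)\ge M_n(H)$. Thus \eqref{e:pilot} and \eqref{e:sup} give \eqref{e:tail} for $x\le\sqrt N$. For larger $x$ the probability in \eqref{e:tail} is zero. Since $N\ge n$, the almost sure statements follow from \eqref{e:pilot}, \eqref{e:tail} and the Borel--Cantelli lemma. This proves (i).

\medskip\noindent\emph{3. The likelihood near $H$.} Assume \eqref{e:L}, so that $\mu=o(\sqrt N)$. Let $\theta$ vary with $n$ in $\Theta_0$, and write $J=J_n(H)$.

We first bound the effect of the drift on a quadratic form. Let $P$ be a symmetric matrix with rows $P_j$. Then $\E|e^\top Pe|\le C\|P\|$ and $\E|e^\top Py^0|\le C\sum_j(\E e_j^2)^{1/2}|P_j|$. Splitting the last sum at an arbitrary $i\ge1$ and using Proposition \ref{p:cov}(a), we obtain
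\begin{equation}\label{e:pert}
\E\big|y^\top Py-(y^0)^\top Py^0\big|\le C\big(\sqrt i\,\|P\|+i^{-\eta/2}\|P\|_F\big).
\end{equation}
The form $(y^0)^\top Py^0$ has mean $\tr(PR_H)$ and variance $2\tr[(PR_H)^2]\le C\|P\|_F^2$.

Now take $P(h)=\Gamma_h^{-1}$ and $h\in K$ with $|\delta|\le1/\mu$. For $1\le r\le3$, the derivative $P^{(r)}(h)$ is a sum of boundedly many terms $e^{-\delta\Lambda}\Lambda^aG\Lambda^be^{-\delta\Lambda}$, where $a+b\le r$, $G$ is symmetric and $\|G\|\le C$. Hence
\[
\|P^{(r)}(h)\|\le C\mu^r,\qquad\|P^{(r)}(h)\|_F\le C\mu^{r-1}\sqrt N .
\]
For $a+b\le3$ we have $|\lambda_i|^a|\lambda_j|^b\le1+|\lambda_i|^3+|\lambda_j|^3$, and $\sum_j|G_{ij}(R_H)_{ij}|\le\|G\|\,\|R_H\|$. Therefore
\[
|\tr(P'''(h)R_H)|\le C\sum_j(1+|\lambda_j|^3)\le C\mu N .
\]
Since $\det P(h)$ is constant and $P(H)=R_H^{-1}$, differentiating $\ln\det P(h)$ twice gives
\[
\tr(P'(H)R_H)=0,\qquad\tr(P''(H)R_H)=\tr[(P'(H)R_H)^2]=2J .
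\]
Define
\[
\xi_n=-\frac{(y^0)^\top P'(H)y^0}{2\sqrt J},\qquad\xi_n^*=\frac{(y^0)^\top R_H^{-1}y^0-n}{\sqrt{2n}} .
\]
Apply \eqref{e:pert} to $P(H)$ and $P'(H)$, letting $n\to\infty$ and then $i\to\infty$. Apply it to $P''(H)$ and $P'''(h)$ with $i=1$. This gives
\begin{equation}\label{e:Q}
\begin{aligned}
Q(H)&=n+\sqrt{2n}\,(\xi_n^*+o_P(1)),&\qquad Q'(H)&=-2\sqrt J\,(\xi_n+o_P(1)),\\
Q''(H)&=2J+O_P(\mu\sqrt N),&\E|Q'''(h)|&\le C\mu N .
\end{aligned}
\end{equation}
Diagonalize $R_H^{1/2}P'(H)R_H^{1/2}$. With independent standard normal $\zeta_i$ we get
\[
\xi_n=\sum_ir_i(\zeta_i^2-1),\qquad\xi_n^*=(2n)^{-1/2}\sum_i(\zeta_i^2-1),
\]
where $\sum_ir_i=0$, $2\sum_ir_i^2=1$ and $\max_i|r_i|\le C\mu/\sqrt N\to0$. By Lyapunov's theorem,
\begin{equation}\label{e:clt}
(\xi_n,\xi_n^*)\tendsd\cN(0,\mathrm{Id}_2).
\end{equation}
Fix $x>0$. For large $n$ we have $x/\sqrt J\le\min\{\eta,1/\mu\}$. Taylor's formula with integral remainder and \eqref{e:Q} show that
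\begin{equation}\label{e:taylor}
\sup_{|u|\le x}\big|Q(H+u/\sqrt J)-Q(H)+2u\xi_n-u^2\big|=o_P(1);
\end{equation}
the supremum of the remainder has expectation at most $Cx^3\mu/\sqrt N$. By \eqref{e:MQ}, uniformly in $|u|\le x$,
\[
M_n(H+u/\sqrt J)-M_n(H)=u\xi_n-u^2/2+o_P(1).
\]

\noindent\emph{4. Conclusion.} The variables $\widehat u_n=\sqrt J(\widehat H_n-H)$ are tight by (i). By \eqref{e:pilot} and \eqref{e:int}, $M_n(\widehat H_n)\ge M_n(H+\xi_n/\sqrt J)$ with probability tending to one. The last expansion then gives $(\widehat u_n-\xi_n)^2=o_P(1)$, that is,
\begin{equation}\label{e:lin}
\sqrt J\,(\widehat H_n-H)=\xi_n+o_P(1).
\end{equation}
The normal limit follows from \eqref{e:clt}. The second moments converge because \eqref{e:tail} gives uniform integrability. Finally, $J_n(\widehat H_n)/J\to1$ in probability by Lemma \ref{l:info}. \qed

\subsection{Proof of Theorem \ref{t:opt}}

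Fix $(H,\sigma)$ and choose $K$ containing $H$ in its interior. Consider the curve of parameters $(h,\sigma_h)$, where $\sigma_h=\sigma(\det\Sigma_H/\det\Sigma_h)^{1/(2n)}$. By \eqref{e:tau},
\begin{equation}\label{e:curve}
|\ln(\sigma_h/\sigma)|\le C\mu|h-H|.
\end{equation}
The mean of $Z$ is known. Along the curve, the observations are therefore equivalent to the vector $\sigma^{-1}D^{-H}(d_j(Z-\E Z))_j$. Its law is $\cN(0,\widetilde\Gamma_h)$, where
\[
\widetilde\Gamma_h=e^{q(H)-q(h)}\,e^{\delta\Lambda}\widetilde R_he^{\delta\Lambda}.
\]

(i) The Fisher information of this family is $\frac12\tr\widetilde A_h^2$, where $\widetilde A_h$ is given by \eqref{e:J} with $\widetilde R_h$ in place of $R_h$ and the same $q$. Proposition \ref{p:cov}(b),(c) gives $\|\widetilde A_h-A_h\|_F\le C\mu$. By Lemma \ref{l:info}, the information is thus at most $J_n(H)+CN|\delta|+C\mu\sqrt N$.

For small $\eps>0$, the part $|\delta|\le\eps/\mu$ of the curve lies in $\mathcal U$ by \eqref{e:curve}. The van Trees inequality gives
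\[
\sup_{(h,s)\in\mathcal U}\E_{h,s}(H_n^*-h)^2\ge\big(J_n(H)+C\eps N+C\mu\sqrt N+\pi^2\mu^2/\eps^2\big)^{-1}.
\]
The first claim follows since $\mu\le C\sqrt N$ and $N\le CJ_n(H)$. Under \eqref{e:L} we have $\mu=o(\sqrt N)$; letting $n\to\infty$ and then $\eps\to0$ gives the second.

(ii) Suppose that \eqref{e:L} fails, and write $J=J_n(H)$. By Lemmas \ref{l:geom}(c) and \ref{l:info}, there is $c_0>0$ such that $\max_j|\lambda_j|\ge c_0\sqrt J$ along a subsequence. We restrict $n$ to this subsequence.

Fix $u>0$ and put $h=H+u/\sqrt J$. By \eqref{e:curve}, $(h,\sigma_h)$ stays in a compact set, and $J_n(h)/J\to1$. By hypothesis, $Y_n=\sqrt J(H_n^*-H)$ converges in law to $\cN(0,1)$ under $(H,\sigma)$ and to $\cN(u,1)$ under $(h,\sigma_h)$.

Let $\mathfrak a_n$ be the Hellinger affinity of $\cN(0,\widetilde\Gamma_H)$ and $\cN(0,\widetilde\Gamma_h)$. For every positive function $\varphi$, the Cauchy--Schwarz inequality gives
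\[
\mathfrak a_n^2\le\E_{H,\sigma}\,\varphi(Y_n)\ \E_{h,\sigma_h}\big[1/\varphi(Y_n)\big].
\]
Take $\varphi(t)=e^{ut/2}$, truncated above and below. Letting $n\to\infty$ and then removing the truncation, we obtain
\begin{equation}\label{e:contra}
\liminf_n(-\ln\mathfrak a_n)\ge u^2/8 .
\end{equation}

Let $e^{\kappa_i}$ be the eigenvalues of $\widetilde\Gamma_H^{-1}\widetilde\Gamma_h$. The constants below do not depend on $u$. By the triangle inequality and Proposition \ref{p:cov}(d),
\[
|\kappa|=\varrho(\widetilde\Gamma_H,\widetilde\Gamma_h)\le\varrho(\widetilde R_H,R_H)+\varrho(\Gamma_H,\Gamma_h)+\varrho(R_h,\widetilde R_h)\le\sqrt2\,u+C+o(1).
\]
Each ratio $(\widetilde\Gamma_h)_{jj}/(\widetilde\Gamma_H)_{jj}$ lies between the extreme eigenvalues, and its logarithm is $2\delta\lambda_j+O(1)$. Hence $\max_i|\kappa_i|\ge2c_0u-C$. Use $\ln\cosh t\le|t|$ for the largest $|\kappa_i|$, and $\ln\cosh t\le t^2/2$ for the others. For large $u$ this gives
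\[
-\ln\mathfrak a_n=\frac12\sum_i\ln\cosh\frac{\kappa_i}2\le\frac{|\kappa|^2-\max_i\kappa_i^2}{16}+\frac{|\kappa|}4
\le\frac{u^2}8-\frac{c_0^2u^2}4+C(1+u)+o(1).
\]
If $u$ is large enough, this contradicts \eqref{e:contra}. \qed

\subsection{Proofs of Theorem \ref{t:sigma} and Corollary \ref{c:drift}}

By \eqref{e:tau} and Lemma \ref{l:info}, $w_n^2(H)\le1/(2n)+C\mu^2/N\to0$. The same bounds give
\[
\bigg|\frac{\tau_n(\widehat H_n)}{\sqrt{J_n(\widehat H_n)}}-\frac{\tau_n(H)}{\sqrt{J_n(H)}}\bigg|=o_P(1)\,\frac{1+|\tau_n(H)|}{\sqrt{J_n(H)}}=o_P(w_n(H)),
\]
so $w_n(\widehat H_n)/w_n(H)\to1$ in probability. By \eqref{e:taylor} and tightness, $Q(\widehat H_n)=Q(H)+O_P(1)$. Using \eqref{e:MQ}, \eqref{e:Q}, \eqref{e:tau} and \eqref{e:lin}, we find
\[
\ln\frac{\widehat\sigma_n}\sigma=\frac12\ln\frac{Q(\widehat H_n)}n-\int_H^{\widehat H_n}\tau_n(h)\,dh
=\frac{\xi_n^*}{\sqrt{2n}}-\frac{\tau_n(H)}{\sqrt{J_n(H)}}\,\xi_n+o_P(w_n(H)).
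\]
Theorem \ref{t:sigma} follows from \eqref{e:clt}.

For the corollary, start from the case $Z=\sigma B^H$. Almost sure statements, tightness and convergence in probability are preserved under an absolutely continuous change of measure. So it remains to show that \eqref{e:clt} is preserved.

The variables $\xi_n,\xi_n^*$ belong to the second Wiener chaos of $B^H$. For vectors of multiple Wiener integrals of fixed orders with convergent covariance matrices, componentwise convergence to normal laws implies joint convergence to a normal law \cite{PT}. Hence $(\xi_n,\xi_n^*)$ is asymptotically independent of any finite set of values of $B^H$. The density of the new law can be approximated in $L^1$ by bounded continuous functions of finitely many such values. Therefore \eqref{e:clt} holds under the new law as well. \qed

\section*{Appendix}

\subsubsection*{Proof of Lemma \ref{l:geom}}

By construction, the $\ell_j$ are nonincreasing, the points $s_0,\dots,s_j$ are at mutual distances at least $\ell_j$, and every point of $\pi_n$ is within distance $\ell_j$ of $\{s_0,\dots,s_{j-1}\}$.

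(a) The separation gives $j\ell_j\le T$. For $i\ge j$, the points $s_0,\dots,s_i$ are covered by $j$ intervals of length $2\ell_j$. Each interval contains at most $2\ell_j/\ell_i+1\le3\ell_j/\ell_i$ of them. So $i\ell_i\le3j\ell_j$.

(b) The first two claims follow from the separation and covering properties. Suppose $I_k\neq\emptyset$, and let $[a,b]$ be a cell of the partition formed by the points $s_i$, $i<\min I_k$. The points $s_j$, $j\in I_k$, that fall in this cell lie in
\[
(a+2^{-k-1},a+2^{-k}]\cup[b-2^{-k},b-2^{-k-1})
\]
and are more than $2^{-k-1}$ apart. So there are at most two of them, and their intervals $[a_j,b_j]$ lie in $[a,b]$. Assign them to different families.

(c) Let $g_1\ge\dots\ge g_n$ be the gaps in decreasing order, and put $x_j=\ln(\ell_j/g_j)$. The $j$ largest gaps split $\pi_n$ into $j+1$ groups, and one group contains none of $s_0,\dots,s_{j-1}$. Hence $\ell_j\ge g_j$, that is, $x_j\ge0$.

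Put $F(r)=\#\{j:\ell_j\ge r\}$ and $G(r)=\#\{j:g_j\ge r\}$, and fix $u\ge0$. The points $s_0,\dots,s_{F(r)}$ bound $F(r)$ intervals of length at least $r$. At most $G(re^{-u})$ of these intervals contain a gap of length at least $re^{-u}$. The others consist of shorter gaps, so
\[
r\big(F(r)-G(re^{-u})\big)_+\le\sum_kg_k\mathbf 1_{\{e^ug_k<r\}} .
\]
Both sequences are ordered, so $(F(r)-G(re^{-u}))_+=\#\{j:e^ug_j<r\le\ell_j\}$. Dividing by $r^2$ and integrating over $r>0$, we get
\[
\sum_j(x_j-u)_+\le\sum_kg_k\int_{e^ug_k}^\infty\frac{dr}{r^2}=ne^{-u}.
\]
Integration over $u\ge0$ gives $\sum_jx_j^2\le2n$, and the choice $u=\ln n$ gives $\max_jx_j\le1+\ln n$.

Arrange the $\gamma_j$ in decreasing order. Then $\lambda_j-\gamma_j=x_j-n^{-1}\sum_ix_i$, so
\[
\sum_j(\lambda_j-\gamma_j)^2\le2n,\qquad\max_j|\lambda_j-\gamma_j|\le1+\ln n .
\]
Since $N\ge n$, all the claims in (c) follow.

(d) Put $\eps=e^{-2r-2}/6$ and $S=\sum_j(|\lambda_j|-r)_+^2$. By (a), $\lambda_j-\lambda_i\ge2r+2$ whenever $j\le\eps n$ and $i\ge n/2$. So either $\lambda_j\ge r+1$ for all $j\le\eps n$, or $\lambda_i\le-r-1$ for all $i\ge n/2$. In both cases $S\ge\eps n/2$, provided that $n\ge1/\eps$. Also $\sum_j\lambda_j^2\le2S+2r^2n$. Together with (c), these bounds prove (d). \qed

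\end{document}
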